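# Optimal Storage for Nonparametric Regression on Spheres When the Loss Is Chosen Afterwards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonparametric estimator for one prescribed loss can be stored in very few bits. We determine how many bits are needed when the sample must be summarized before the loss is known. The loss may use any bi-Lipschitz influence function, any bi-Lipschitz link and any Lipschitz transformation of the response. Only the target of the loss that is eventually chosen is assumed to be smooth. For Sobolev smoothness $m>p/2$ on a sphere of dimension $p\ge2$, we prove that the minimax rate $n^{-2m/(2m+p)}$ requires $n^\gamma$ bits and is attained with $n^\gamma$ bits, up to logarithmic factors, where
$$\gamma=\max\Big\{\frac{2m+3p}{3(2m+p)},\ \frac59\Big\}.$$
On the circle, $5/9$ is replaced by $1/2$. Storage therefore saturates: beyond a critical order, more smoothness improves the risk but saves no memory. The saturation is caused by sampling noise, and it disappears if the encoder is given the distribution itself. The optimal summary is a weighted synthetic data set on which one runs ordinary empirical risk minimization. We also give an explicit one-pass encoder with constant work per observation, which is optimal on the circle and whenever $m\le3/2$.

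## 1 Introduction

Large collections of measurements on the sphere are often reduced to a compact product, which is later analyzed by users with different goals. One user wants a conditional mean, another an expectile, and a third a robust fit of a transformed response. Each goal corresponds to a different loss.

Formally, let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent draws from an unknown distribution $\rho$ on $\mathbb S^{d-1}\times\mathcal Y$, where $\mathcal Y=[-1,1]$, and put $p=d-1\ge1$. A loss $\ell$ defines the risk and the target
$$\mathcal E(f)=\mathbb E_\rho\,\ell(f(X),Y),\qquad f^*=\arg\min_f\mathcal E(f).$$
If $f^*$ has Sobolev smoothness $m$, the minimax squared error is of order $n^{-2m/(2m+p)}$ [19].

When $\ell$ is known in advance, this accuracy takes about $n^{p/(2m+p)}$ bits. One estimates $f^*$ and rounds the estimate to a net, and a covering argument shows that nothing shorter works. The exponent tends to zero as $m$ grows. The stored bits, however, describe a single target. We ask how much of the sample must be kept so that every loss can still be served at the minimax rate.

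### 1.1 Related Works and Discussion

Bai, Christmann and Shi [1] developed truncated kernel stochastic gradient descent for general smooth and strongly convex losses on spheres. Its memory is an arbitrarily small power of $n$ for sufficiently smooth targets. They prove a storage lower bound in an encoder–decoder model due to Zhang and Simon [24]. We keep that model and withhold the loss from the encoder. Our benchmark is the Sobolev minimax rate, which is faster than the capacity-independent rate of [1].

Other work on memory-limited estimation also fixes the task beforehand. This includes one-pass least squares [16], streaming mean estimation [21], and online quantile and expectile regression [23, 6].

Serving many losses with one object is the aim of omniprediction [11], which has been extended to real responses through approximate sufficient statistics [12]. Chernov and Vovk [3] give a related sequential guarantee. Sketches and coresets provide constant-factor approximations for families of robust linear regressions [4], sharp bounds for fixed losses in fixed dimension [14], and compression for kernel regression [10]. To our knowledge, none of these works determines the storage needed at a nonparametric minimax rate.

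The difficulty is that smoothness of one target says little about the conditional law of $Y$ given $X=x$. That law may be arbitrarily rough in $x$, so the encoder cannot estimate it. Nor is the encoder told which losses have smooth targets.

### 1.2 Algorithm Overview and Main Contributions

Put
$$\gamma_0=\frac{2m+3p}{3(2m+p)},\qquad \gamma_\infty=\begin{cases}1/2,&p=1,\\ 5/9,&p\ge2.\end{cases}\tag{1.1}$$
The table lists the optimal storage exponents at the minimax rate. The first row is classical, and we prove the other three.

| Setting | Exponent | Limit as $m\to\infty$ |
|---|---|---|
| Loss known to the encoder | $p/(2m+p)$ | $0$ |
| Loss unknown, encoder given $\rho$ | $\gamma_0$ | $1/3$ |
| Loss unknown, encoder given the sample | $\max\{\gamma_0,\gamma_\infty\}$ | $\gamma_\infty$ |
| Loss unknown, no Lipschitz condition in $y$ | $1$ | $1$ |

The third row is the main result. For the upper bound, the encoder constructs a surrogate conditional law. The surrogate may be far from the true one, but it gives nearly the right answer for each loss whose target is smooth. The encoder then stores quadrature rules for the surrogate at a few random sites.

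For the lower bound, we hide many random signs in $\rho$ and design losses that read them out. Each such loss must cancel the signs it does not read, since otherwise its target would be rough. The cancellation could reveal the signs to the decoder. We prevent this with a random perturbation of $\rho$ at the level of the sampling noise.

Section 2 introduces the losses, the decoder and the one-pass encoder. Section 3 states and discusses the results, and Section 4 lists what remains open. The proofs are in the Appendix.

## 2 Preliminaries and Algorithm

Let $\omega$ be the uniform probability measure on $\mathbb S^{d-1}$, let $\|\cdot\|$ be the norm of $L^2(\omega)$, and let $H^m$ be the Sobolev space of order $m$ on the sphere. Throughout, $m>p/2$, so that $H^m$ is a reproducing kernel Hilbert space. We write
$$\epsilon=n^{-m/(2m+p)}.$$
The letters $C,c$ denote positive constants that depend only on the fixed parameters of the model.

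### 2.1 Loss Functions

We describe a loss $\ell:\mathbb R\times\mathcal Y\to\mathbb R$ through its score $s=\partial_u\ell$.

**Assumption 1.** There are $0<\mu\le L$ such that $|s(0,0)|\le L$ and, for all $u\ne u'$ and all $y,y'$,
$$\mu\le\frac{s(u,y)-s(u',y)}{u-u'}\le L,\qquad |s(u,y)-s(u,y')|\le L|y-y'|.$$

Under Assumption 1, $f^*(x)$ is the unique root of $u\mapsto\mathbb E[s(u,Y)\mid X=x]$, and $|f^*|\le B:=2L/\mu$. Our main class allows three standard modelling choices: an influence function $\psi$, a link $\sigma$ and a response transformation $\tau$.

**Assumption 2.** For a fixed $\kappa>1$,
$$s(u,y)=\psi\big(\sigma(u)-\tau(y)\big).$$
The difference quotients of $\psi$ and $\sigma$ lie in $[1/\kappa,\kappa]$, the function $\tau$ is $\kappa$-Lipschitz, and $|\psi(0)|,|\sigma(0)|,|\tau(0)|\le\kappa$.

Assumption 2 implies Assumption 1 with $\mu=\kappa^{-2}$ and $L=3\kappa^2$. For suitable $\kappa$ it covers every example listed in [1], after rescaling $y$ and extending $\psi$ and $\sigma$ affinely outside the bounded ranges used there.

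- The least-squares, smoothed Huber, Cauchy, Welsch and asymmetric least-squares losses have $s=\psi(u-y)$.
- The logistic loss has $s=(1+e^{-u})^{-1}-(1+y)/2$.
- The Poisson loss has $s=e^u-y$.

### 2.2 Summaries and the Decoder

**Definition 1.** For an integer $l\ge1$, an *$l$-bit scheme* consists of two measurable maps.

- (a) A possibly randomized encoder maps the sample to a string in $\{0,1\}^l$. It does not receive the loss.
- (b) A decoder maps the string and a loss $\ell$ to a function $\hat f\in L^2(\omega)$.

All our upper bounds use the same decoder. Identify the sphere with the surface of the cube $[-1,1]^d$ by radial projection. Split each face into $N^p$ equal cells, where $N=\lceil n^{1/(2m+p)}\rceil$. Let $V$ be the space of functions that are polynomials of degree at most $\lceil m\rceil$ on each cell, in the coordinates of the face. Its dimension $D$ is of order $n\epsilon^2$.

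The summary is a finitely supported measure $\nu$ on $\mathbb S^{d-1}\times\mathcal Y$, that is, a weighted data set. Given $\ell$, the decoder computes
$$\tilde f\in\arg\min_{f\in V}\int\ell(f(x),y)\,d\nu,\qquad \hat f=\max\{-B,\min\{B,\tilde f\}\}.\tag{2.1}$$

### 2.3 A One-Pass Encoder

Put
$$\gamma_1=\max\Big\{\gamma_0,\frac{p+1}{p+3}\Big\},\qquad k=\lceil n^{(1-\gamma_1)/2}\rceil,\qquad N_1=N\lceil k/N\rceil .$$
Split each face into $N_1^p$ equal fine cells, and split $\mathcal Y$ into $k$ equal bins. A *stratum* is the product of a fine cell and a bin. Let $\mathcal P$ be the space of polynomials of degree at most $2\lceil m\rceil$ in the face coordinates.

> **Algorithm 1.** Each stratum keeps one open *block* of weighted points, initially empty. When $(X_i,Y_i)$ arrives:
>
> 1. Add it with weight $1/n$ to the open block of its stratum.
> 2. If the block now has more than $\dim\mathcal P$ points $(x_a,y_a)$, with weight vector $w$, find $v\ne0$ such that $\sum_av_aP(x_a)=0$ for all $P\in\mathcal P$. Let $t_\pm=\max\{t:w\pm tv\ge0\}$. Replace $w$ by $w+t_+v$ with probability $t_-/(t_++t_-)$, and by $w-t_-v$ otherwise. Delete the points of weight zero.
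> 3. If the block has received $k^2$ observations, close it and open a new one.
>
> Return the measure $\nu$ formed by all blocks.

Since $1\in\mathcal P$, the vector $v$ has entries of both signs, so $t_\pm$ are finite. Step 2 is the balanced sampling step of Deville and Tillé [5]. It preserves the integrals of all $P\in\mathcal P$ exactly, and it preserves each weight in expectation.

## 3 Theoretical Results

**Assumption 3.** The marginal $\rho_X$ satisfies $b_\rho\le d\rho_X/d\omega\le B_\rho$, for fixed constants $0<b_\rho\le1\le B_\rho$.

**Assumption 4.** The target of the pair $(\rho,\ell)$ satisfies $\|f^*\|_{H^m}\le Q$, for a fixed $Q>0$.

A pair $(\rho,\ell)$ is *admissible* if it satisfies Assumptions 2–4. The *risk* of a scheme is the supremum of $\mathbb E\|\hat f-f^*\|^2$ over admissible pairs. The guarantee is thus required for each loss separately, and the loss does not depend on the realized sample. Squared error and excess risk are equivalent, because
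$$\tfrac12\mu b_\rho\|f-f^*\|^2\le\mathcal E(f)-\mathcal E(f^*)\le\tfrac12LB_\rho\|f-f^*\|^2 .$$

### 3.1 Optimal Storage Complexity

**Theorem 1.** *Let $m>p/2$ and $\gamma=\max\{\gamma_0,\gamma_\infty\}$. There is a constant $C$ such that the following hold for all sufficiently large $n$.*

- *(a) Some scheme with at most $Cn^\gamma\log^2n$ bits and the decoder (2.1) has risk at most $Cn^{-2m/(2m+p)}$.*
- *(b) For every $\Delta\ge1$, every $l$-bit scheme with risk at most $\Delta n^{-2m/(2m+p)}$ satisfies*
$$l\ge n^\gamma(\Delta\log n)^{-C}.$$

The exponent stops decreasing at $m=p$ when $p\ge2$, and at $m=3/2$ on the circle. Part (b) also shows that a polynomial saving in storage forces a polynomial increase in risk. It applies in particular to the memory of every streaming algorithm. Its proof uses only the uniform design and losses $W(u-\tau(y))$ with $W''$ and $\tau'$ arbitrarily close to $1$.

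The same summary gives strong convergence. Project $\hat f$ in $L^2(\omega)$ onto the ball $\{\|f\|_{H^m}\le Q\}$, which does not increase its error. By interpolation and Jensen's inequality, the result has expected squared $H^t$ error $O(n^{-2(m-t)/(2m+p)})$ for $0\le t\le m$.

The next result identifies the roles of the sampling noise and of the Lipschitz condition in $y$.

**Proposition 1.**

- *(a) If the encoder receives $\rho$ in place of the sample, both parts of Theorem 1 hold with $\gamma=\gamma_0$.*
- *(b) If Assumption 2 is replaced by the class of losses $\frac12(u-\tau(y))^2$ with $\tau$ continuous and $|\tau|\le2$, then Theorem 1(b) holds with $\gamma=1$.*

By part (a), when $\gamma_0<\gamma_\infty$ a sample is polynomially harder to compress than the distribution that generated it, at the same accuracy. Covering arguments on the set of targets, as in [1, 24], apply equally to an encoder that knows $\rho$. They therefore cannot detect the saturation.

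By part (b), smoothness and strong convexity in $u$ alone allow essentially no compression.

### 3.2 Optimal Rates in One Pass

**Theorem 2.** *Algorithm 1 stores $O(n^{\gamma_1})$ real numbers and uses $O(1)$ arithmetic operations per observation. Its output can be rounded to $O(n^{\gamma_1}\log n)$ bits so that the decoder (2.1) satisfies*
$$\mathbb E\|\hat f-f^*\|^2\le Cn^{-2m/(2m+p)}$$
*for every pair $(\rho,\ell)$ satisfying Assumptions 1, 3 and 4.*

We have $\gamma_1=\gamma$ when $p=1$ or $m\le3/2$. In these cases Algorithm 1 has optimal storage up to logarithmic factors. For very smooth targets on $\mathbb S^2$, its exponent is $3/5$, compared with the optimum $5/9$.

## 4 Conclusion

We have determined, up to logarithmic factors, the storage needed to learn at the minimax rate when the loss is chosen after the data are discarded. Postponing the choice costs a polynomial factor, and the storage exponent never falls below $5/9$, or $1/2$ on the circle.

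Two questions remain open. First, for $p\ge2$ and $m>3/2$, our optimal encoder comes from a minimax theorem and sees the whole sample. We do not know whether an efficient or one-pass encoder can match it. Second, the lower bound varies both $\psi$ and $\tau$, and we have not determined the exponent for the smaller class $s=\psi(u-y)$.

## A Appendix

Throughout the Appendix, $n$ is sufficiently large.

### A.1 Preliminaries

Let $K_x\in V$ represent evaluation at $x$, so that $\langle K_x,\phi\rangle=\phi(x)$ for $\phi\in V$. Rescaling each cell gives $\|K_x\|^2\le CD$. Let $f_V$ be the orthogonal projection of $f^*$ onto $V$. We use four standard facts.

- **(F1)** We have $\|f^*-f_V\|\le CN^{-m}\le C\epsilon$. Some function $\bar f$ that is constant on fine cells satisfies $\|f^*-\bar f\|\le CN_1^{-\min\{m,1\}}$ [7].
- **(F2)** Since $m>p/2$, a ball of $H^m$ is bounded in a Hölder space. The logarithm of its $\delta$-covering number in the supremum norm is at most $C\delta^{-p/m}$ [2]. For uniformly bounded and uniformly Lipschitz functions on a bounded interval, the corresponding bound is $C/\delta$.
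- **(F3)** Take $M\ge C_1D\log n$ independent points with density at least $b_\rho$, where $C_1$ is a large constant. By the matrix Chernoff inequality [20], their empirical measure $\nu$ satisfies, with probability at least $1-1/n$,
$$\int\phi^2d\nu\ge\tfrac12b_\rho\|\phi\|^2\quad\text{for all }\phi\in V.\tag{A.1}$$
- **(F4)** Independent centered Hilbert-space vectors of norm at most $a$ satisfy $\mathbb P(\|\sum_{i\le t}\zeta_i\|\ge ua\sqrt t)\le2e^{-u^2/2}$ [15].

For a pair $(\rho,\ell)$ and a measure $\nu$, define
$$g^*(x,y)=s(f^*(x),y),\qquad \Lambda(\nu)=\int g^*(x,y)K_x\,d\nu,\qquad A(\nu)=\int(f^*-f_V)^2d\nu .$$

**Lemma A.1.** *Let $\nu$ be a random probability measure with at most $S\le n^2$ atoms. Suppose that*

- *(i) $\mathbb E\|\Lambda(\nu)\|^2\le C\epsilon^2$;*
- *(ii) $\mathbb EA(\nu)\le C\epsilon^2$;*
- *(iii) inequality (A.1) holds with probability at least $1-1/n$.*

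*Then $\nu$ can be rounded to $O(S\log n)$ bits, without knowledge of $(\rho,\ell)$, so that (2.1) satisfies $\mathbb E\|\hat f-f^*\|^2=O(\epsilon^2)$. The expectations may include a prior on $(\rho,\ell)$.*

*Proof.* Round each atom within its cell, and each weight, to precision $n^{-C'}$. Consider the functions $g^*K_x$, $(f^*-f_V)^2$ and $\phi^2$ for unit vectors $\phi\in V$. By (F2), on each cell they are Hölder continuous with a fixed exponent, and their norms are polynomial in $n$. For large $C'$, rounding therefore changes their integrals by at most $1/n$. The rounded measure satisfies (i)–(iii), with $b_\rho/4$ in (A.1).

Let $\phi=\tilde f-f_V$, and let $\|\cdot\|_\nu$ be the $L^2(\nu)$ norm. Optimality in (2.1) gives $\int s(\tilde f,y)\phi\,d\nu=0$. Hence
$$\mu\|\phi\|_\nu^2\le\int\big(s(\tilde f,y)-s(f_V,y)\big)\phi\,d\nu\le\|\Lambda(\nu)\|\,\|\phi\|+L\sqrt{A(\nu)}\,\|\phi\|_\nu .$$
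On the event in (iii), this yields $\|\phi\|^2\le C(\|\Lambda(\nu)\|^2+A(\nu))$. Clipping does not increase the distance to $f^*$, and off that event the squared error is at most $4B^2$. Now apply (F1). ∎

### A.2 Proof of Theorem 2

The choice of $k$ gives $N^pk^3\le Cn$ and $k^{p+3}\le Cn$. The number of strata is therefore
$$2dN_1^pk\le C\max\{N,k\}^pk\le Cn/k^2 .$$
At most $n/k^2$ blocks are closed, and each block has a bounded number of points. This proves the storage and time bounds.

Let $\rho_n$ be the empirical measure. For a block $b$, let $\rho_{n,b}$ be the part of $\rho_n$ assigned to it, and let $\nu_b$ be its final measure. Given the sample, the $\nu_b$ are independent and $\mathbb E\nu_b=\rho_{n,b}$. Moreover, $\nu_b$ and $\rho_{n,b}$ give the same integral to every element of $\mathcal P$. Conditions (ii) and (iii) of Lemma A.1 now follow from (F1) and (F3).

For (i), put $g_0(x,y)=s(\bar f(x),\bar y)$, where $\bar y$ is the center of the bin of $y$. We claim that $N_1^{-\min\{m,1\}}\le C/k$. For $m\ge1$ this follows from $N_1\ge k$. For $m<1$ it follows from $N^{-m}\le\epsilon$ and $k\le C\epsilon^{-2/3}$. Thus
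$$\int(g^*-g_0)^2d\rho\le Ck^{-2}.$$

On a stratum, $g_0$ is constant and $x\mapsto K_x$ has coordinates in $\mathcal P$. Consequently,
$$\Lambda(\nu)-\Lambda(\rho_n)=\sum_b\int(g^*-g_0)K_x\,d(\nu_b-\rho_{n,b}).$$
Given the sample, the summands are independent and centered. Each block has mass at most $k^2/n$, so the Cauchy–Schwarz inequality gives
$$\mathbb E\|\Lambda(\nu)-\Lambda(\rho_n)\|^2\le CD\,\frac{k^2}n\,\mathbb E\int(g^*-g_0)^2d\nu\le\frac{CD}n .$$
Finally, $\Lambda(\rho_n)$ is an average of $n$ independent centered vectors of squared norm at most $CD$. Hence $\mathbb E\|\Lambda(\nu)\|^2\le CD/n\le C\epsilon^2$, and Lemma A.1 applies. ∎

### A.3 Proof of Theorem 1(a)

For $p=1$ the claim follows from Theorem 2. Let $p\ge2$ and put
$$v=\max\{\epsilon^2,n^{-2/3}\},\qquad\text{so that}\qquad nv^{2/3}=n^\gamma .$$

#### A.3.1 Compressing a Surrogate Distribution

The following lemma uses stratified Monte Carlo quadrature [13].

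**Lemma A.2.** *Let $\bar\rho$ satisfy Assumption 3, and let $k\ge1$ and $M\ge C_1D\log n$ be integers. From $\bar\rho$ alone, one can draw a probability measure $\nu$ with at most $2Mk$ atoms such that, for every admissible pair, conditions (ii) and (iii) of Lemma A.1 hold and*
$$\mathbb E\|\Lambda(\nu)-\Lambda(\bar\rho)\|^2\le\frac{CD}M\big(\|\bar g\|^2+k^{-3}\big),\qquad\text{where }\bar g(x)=\int g^*(x,y)\,\bar\rho(dy|x).$$

*Proof.* Draw independent sites $x_1,\dots,x_M$ from $\bar\rho_X$. Let $F_i^{-1}$ be the quantile function of $\bar\rho(\cdot|x_i)$. Partition $[0,1]$ in two ways: into $k$ equal intervals, and into the preimages under $F_i^{-1}$ of $k$ equal bins. The common refinement has at most $2k$ intervals $I$. Each has length at most $1/k$, and $F_i^{-1}$ varies on it by at most $2/k$.

For each $i$ and $I$, draw an independent uniform point $u_I\in I$ and put mass $|I|/M$ at $(x_i,F_i^{-1}(u_I))$. The $x$-marginal of $\nu$ is the empirical measure of the sites, which gives (ii) and (iii).

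Given $x_i$, the sum $G_i=\sum_I|I|\,g^*(x_i,F_i^{-1}(u_I))$ has mean $\bar g(x_i)$. Its variance is at most
$$\sum_I|I|^2(2L/k)^2\le4L^2k^{-3}.$$
Since $\Lambda(\nu)=M^{-1}\sum_iG_iK_{x_i}$ is an average of independent vectors with mean $\Lambda(\bar\rho)$, the bound follows. ∎

#### A.3.2 A Surrogate for Each Prior

The encoder first rounds each response to a grid $\mathcal Y_n$ of mesh $1/n$. For the rest of Section A.3, $\rho$ denotes the law of a rounded observation $Z_i$, and $f^*$ remains the original target. Then
$$\Big|\int g^*(x,y)\,\rho(dy|x)\Big|\le L/n.\tag{A.2}$$

Let $\mathcal G$ be the set of functions $g^*$ arising from admissible pairs. It is uniformly bounded. Covering $\psi$, $\sigma$, $\tau$ and $f^*$ separately by (F2), its covering numbers in the supremum norm satisfy
$$\log\mathcal N(\mathcal G,\delta)\le C(\delta^{-1}+\delta^{-p/m}).\tag{A.3}$$

Fix a finitely supported prior on admissible pairs. Let $\bar\rho_t=\mathbb E[\rho\mid Z_1,\dots,Z_t]$ be the posterior mean. It satisfies Assumption 3.

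**Lemma A.3.** *There is an integer $t\in[n/2,n)$, depending only on the prior, such that $\bar\rho=\bar\rho_t$ satisfies*
$$\mathbb E\|\bar g\|^2\le Cv,\qquad \mathbb E\|\Lambda(\bar\rho)\|^2\le C\epsilon^2 .$$

*Proof.* The first bound adapts the chain-rule argument of Yang and Barron [22]. We cover only the function $g^*$, and not the distribution.

Take $\delta=\sqrt v$. By (A.3), $\mathcal G$ has a $\delta$-net of size at most $e^{Cnv}$. Let $g$ be an element of the net nearest to $g^*$, and put $\bar\rho_t^g=\mathbb E[\rho\mid Z_1,\dots,Z_t,g]$. The chain rule for mutual information gives
$$\sum_{t<n}\mathbb E\,\mathrm{KL}(\bar\rho^g_t\,\|\,\bar\rho_t)=I(g;Z_1,\dots,Z_n)\le Cnv .$$
Choose $t\in[n/2,n)$ whose term is at most $Cv$.

The conditional law $\bar\rho_t^g(\cdot|x)$ is a mixture of conditional laws of pairs with net point $g$. By (A.2), the integral of $g(x,\cdot)$ against it is at most $\delta+L/n$ in absolute value. Therefore
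$$|\bar g(x)|\le2\delta+L/n+C\,\mathrm{TV}\big(\bar\rho_t^g(\cdot|x),\bar\rho_t(\cdot|x)\big).$$
Square this inequality and integrate against $\omega$. The $x$-marginal of $\bar\rho^g_t$ has density at least $b_\rho$. Pinsker's inequality and the chain rule for relative entropy thus give
$$\|\bar g\|^2\le Cv+C\,\mathrm{KL}(\bar\rho_t^g\,\|\,\bar\rho_t),$$
which proves the first bound.

For the second bound, consider the seminorm $|\nu|_{\mathcal G}=\sup_{g\in\mathcal G}\|\int gK_x\,d\nu\|$. Let $\rho_t$ be the empirical measure of $Z_1,\dots,Z_t$. By (F4), given $\rho$, the norm of $\int(g-g')K_x\,d(\rho_t-\rho)$ is sub-Gaussian at scale $C\|g-g'\|_\infty\sqrt{D/t}$. Chaining along $2^{-j}$-nets gives
$$\big(\mathbb E|\rho_t-\rho|_{\mathcal G}^2\big)^{1/2}\le C\sqrt{D/t}\,\sum_{j\ge0}2^{-j}\big(2^j+2^{jp/m}\big)^{1/2}\le C\epsilon .$$
The series converges because $p/m<2$.

Since $\bar\rho_t-\rho_t=\mathbb E[\rho-\rho_t\mid Z_1,\dots,Z_t]$, Jensen's inequality and the triangle inequality give
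$$\mathbb E|\bar\rho_t-\rho|^2_{\mathcal G}\le4\,\mathbb E|\rho_t-\rho|^2_{\mathcal G}\le C\epsilon^2 .$$
Finally, $\|\Lambda(\bar\rho_t)\|\le|\bar\rho_t-\rho|_{\mathcal G}+C/n$ by (A.2). ∎

#### A.3.3 Removing the Prior

Apply Lemma A.2 to $\bar\rho_t$, conditionally on the pair and the sample, with
$$k=\lceil v^{-1/3}\rceil,\qquad M=\lceil nv+C_1D\log n\rceil .$$
By Lemma A.3, $\mathbb E\|\Lambda(\nu)\|^2\le CDv/M+C\epsilon^2\le C\epsilon^2$. The number of atoms is at most $Cnv^{2/3}\log n$. By Lemma A.1, every finitely supported prior therefore admits an encoder with $l\le Cn^\gamma\log^2n$ bits and Bayes risk at most $C\epsilon^2$. The length $l$, the decoder and the constants do not depend on the prior.

A randomized encoder is a family of $2^l$ nonnegative functions in $L^\infty((\mathbb S^{d-1}\times\mathcal Y_n)^n)$ that sum to one. The reference measure is the product of copies of $\omega$ and counting measure. These families form a convex, weak-$*$ compact set. The rounded sample has a density, so the Bayes risk is affine and weak-$*$ continuous in the encoder. It is also affine in the prior.

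The minimax theorem [17] now allows us to exchange the minimum over encoders with the supremum over finitely supported priors. Hence a single encoder has risk at most $C\epsilon^2$ for all admissible pairs. ∎

### A.4 Proof of Theorem 1(b)

Fix an $l$-bit scheme with risk at most $\Delta\epsilon^2$, and put
$$\lambda=\lceil\Delta\log n\rceil,\qquad\eta=\lambda\epsilon .$$
We show that $l\ge cn^\gamma\lambda^{-24}$ whenever $\lambda\le n^{c_0}$, for a small constant $c_0=c_0(m,p)>0$. For larger $\lambda$, the theorem is trivial once its exponent $C$ is large enough. All $o(1)$ terms below are uniform over $\log n\le\lambda\le n^{c_0}$.

The design is uniform. We call an event *typical* if its complement has probability $O(n^{-a})$ for every $a$. By Hoeffding's inequality, a sum of independent signs with coefficient vector $u$ is typically at most $\lambda|u|_2/2$ in absolute value. This holds simultaneously for polynomially many sums. A fine grid then gives the corresponding uniform bounds for the trigonometric sums below.

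#### A.4.1 Reconstructing Signs from Accurate Answers

Use $(x_1,\dots,x_p)\in[0,1/(2d)]^p$ as coordinates on part of the upper hemisphere. Divide this cube into $J$ cubes of side $h\asymp(\lambda^3\epsilon)^{1/m}$. Let $\phi_j$ be a rescaled copy of a fixed smooth bump, supported in cube $j$, with $0\le\phi_j\le1$. Since $p/m<2$,
$$c\lambda^{-6}n\epsilon^2\le J\le Cn\epsilon^2,\qquad\|\phi_j\|^2\asymp\frac1J,\qquad\Big\|\sum_ja_j\phi_j\Big\|_{H^m}\le Ch^{-m}\max_j|a_j|.\tag{A.4}$$

Let $r$ range over a set of size $R\le n$, and fix functions $f_r$. Let $w$ range over a set of size $k\le n$, where $k$ is a power of two. Let $U=(U_{jrw})$ be an array of $JRk$ independent uniform signs.

Let $\Xi$ be a $k\times k$ Hadamard matrix whose columns are multiplied by further independent signs. Its rows are orthogonal, and each row is a uniform sign vector. A *query* $q=(r,\xi)$ selects an index $r$ and a row $\xi$ of $\Xi$. Define
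$$a_j^q=\frac\eta{\sqrt k}\sum_wU_{jrw}\xi_w,\qquad f^q=f_r+\sum_ja_j^q\phi_j.\tag{A.5}$$
Typically $\max_j|a_j^q|\le\lambda\eta$. In that case (A.4) gives $\|f^q-f_r\|_{H^m}\le C/\lambda$.

The next lemma is a Hadamard reconstruction argument of the kind used in [8]. We write $\mathrm H$ for Shannon entropy.

**Lemma A.4.** *Suppose a random variable $\mathcal I$ determines $\Xi$ and functions $\hat f^q$ for all queries. Suppose there are events $E_q$ with*
$$\mathbb P(E_q^c)\le Cn^{-1/2},\qquad\mathbb E\big[\|\hat f^q-f^q\|^2\mathbf 1_{E_q}\big]\le\Delta\epsilon^2 .$$
*Then $\mathrm H(U\mid\mathcal I)=o(JRk)$.*

*Proof.* We may include the event $\max_j|a_j^q|\le\lambda\eta$ in $E_q$. Let $\hat a_j^q$ be $\langle\hat f^q-f_r,\phi_j\rangle/\|\phi_j\|^2$, clipped to $[-\lambda\eta,\lambda\eta]$. On $E_q$ use Bessel's inequality. On its complement use the clipping and $\mathbb E(a_j^q)^4\le3\eta^4$. This gives
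$$\frac1J\sum_j\mathbb E(\hat a_j^q-a_j^q)^2\le C\Delta\epsilon^2+C\eta^2(\lambda^2n^{-1/2}+n^{-1/4})=o(\eta^2).$$

Put $\hat U_{jrw}=\eta^{-1}k^{-1/2}\sum_\xi\hat a_j^{(r,\xi)}\xi_w$. The vectors $k^{-1/2}\xi$ form an orthonormal basis, so $\mathbb E|\hat U-U|_2^2=o(JRk)$. The signs of $\hat U$ thus have average error probability $o(1)$. Fano's inequality for each entry, together with concavity of the binary entropy, proves the claim. ∎

#### A.4.2 The Exponent $\gamma_0$

Take $R=1$, $f_r=0$, $w\in\{1,\dots,k\}$ and $k\asymp(\lambda\eta)^{-2/3}$. Given $X=x$, let each of the two points $\pm w/k$ have probability
$$\frac1{4k}\Big(1+\sum_j\phi_j(x)U_{jrw}\Big),$$
and put the remaining mass at $0$. Then $\mathbb E[Y\mid X]=0$.

For a query $q$, let $\chi$ be the piecewise linear function with $\chi(0)=0$ and $\chi(\pm w/k)=2\eta\sqrt k\,\xi_w$. Use the loss $\frac12(u-\tau(y))^2$ with
$$\tau(y)=y+\chi(y)-\eta k^{-1/2}\sum_w\xi_w .$$
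Its target $\mathbb E[\tau(Y)\mid X=x]$ is exactly $f^q(x)$. The Lipschitz constant of $\chi$ is at most $4\eta k^{3/2}\le C/\lambda$, so the pair is typically admissible.

The distribution of the sample depends only on $U$. Apply Lemma A.4 with $\mathcal I$ consisting of $\Xi$ and the summary. Since $\mathrm H(U\mid\mathcal I)\ge(Jk-l)\log2$, we obtain
$$l\ge(1-o(1))Jk\ge cn\epsilon^{4/3}\lambda^{-8}=cn^{\gamma_0}\lambda^{-8}.$$

#### A.4.3 The Exponent $\gamma_\infty$

Assume now that $\gamma_\infty>\gamma_0$.

**Step 1: parameters.** Put $e=\min\{p,2\}$. Choose a power of two $k$ and an integer $R_1$ with
$$k\asymp n^{(1-\gamma_\infty)/2}\lambda^5,\qquad R=R_1^e\asymp\eta^{-2}k^{-3}\lambda^{-6}.$$
This is possible for small $c_0$, because $R\asymp n^{3(\gamma_\infty-\gamma_0)/2}\lambda^{-23}$ tends to infinity. Set
$$K=\lambda^{10}R_1,\qquad T=JK^e,\qquad\beta=\frac K{16kR_1h}.$$
From (A.4),
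$$T\le Cnk^{-3}\lambda^{12}\le Cn^{1/3}\lambda^{-3},\qquad\frac Tn\ge c\lambda^{-8}\eta^2K^e\ge\eta^2R,\qquad JRk\ge cn^{\gamma_\infty}\lambda^{-24}.\tag{A.6}$$
Also, $(K/h)^e\le CT$ and $T/k^e\le Cnk^{-3-e}\lambda^{12}=o(1)$. Hence $K\le k$ and $\beta R_1=o(1)$.

Let $r\in\{1,\dots,R_1\}^e$ and $w\in\{k+1,\dots,2k\}$, and put
$$f_r(x)=\beta\sum_{\iota\le e}r_\iota(1+x_\iota).$$
These functions are linear in $r$, and $\|f_r\|_{H^m}=o(1)$. For a query $q=(r,\xi)$, define
$$G_j(x,u)=\frac\eta{\sqrt k}\sum_{r',w}U_{jr'w}\,\xi_w\cos\big(4\pi w(u-f_{r'}(x))\big).$$
At $u=f_r(x)$, the terms with $r'=r$ add up to $a_j^q$. The other terms oscillate in $x$ and will have to be cancelled.

**Step 2: expanding the oscillating terms.** Split each cube into $K^e$ equal boxes along its first $e$ coordinates. There are $T$ boxes in all. For $x$ in box $i$ of cube $j$, with lower corner $x^i$, define $z\in[0,\frac12]^{e+1}$ by
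$$z_0=\tfrac12\phi_j(x),\qquad z_\iota=\frac K{2h}(x_\iota-x^i_\iota)\quad(1\le\iota\le e).$$
For multi-indices with $|\alpha|<\lambda$, let $\pi_{i\alpha}(x)=\phi_j(x)z^\alpha$ on box $i$, and $\pi_{i\alpha}(x)=0$ elsewhere. The vector $\pi(x)$ has at most $T\lambda^3$ entries. They lie in $[0,1]$ and sum to at most $8$.

On box $i$, the function $G_j(x,f^q(x))-a_j^q$ equals
$$\frac\eta{\sqrt k}\sum_{r',w}U_{jr'w}\xi_w\cos\Big(4\pi wf_{r-r'}(x^i)+\frac{\pi w}{2kR_1}\sum_{\iota=1}^e(r-r')_\iota z_\iota+8\pi wa_j^qz_0\Big)-a_j^q.\tag{A.7}$$
Let $t=(t_{i\alpha})$ be the vector of its Taylor coefficients in $z$ at $0$, for $|\alpha|<\lambda$. Write
$$t=A^qU+\delta^q,$$
where $A^qU$ collects the coefficients with $\alpha_0=0$ and $\delta^q$ collects those with $\alpha_0\ge1$.

When $z_0=0$, the terms with $r'=r$ cancel against $a_j^q$. Thus $A^q$ is a linear map that involves only the terms $r'\ne r$ and does not depend on $U$. Lemma A.5 below shows that
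$$\|A^q\|_{\rm op}^2=o(T/n).\tag{A.8}$$

Each $t_{i\alpha}$ is $(ka_j^q)^{\alpha_0}$ times a sum of the signs $U_{jr'w}$. The coefficients of this sum do not depend on $U$ and are at most $\eta k^{-1/2}C^{|\alpha|}/\alpha!$ in absolute value. Typically, therefore,
$$|ka_j^q|\le k\lambda\eta\le1,\qquad|t_{i\alpha}|\le\frac{C^{|\alpha|}}{\alpha!}(k\lambda\eta)^{\alpha_0}\lambda\eta\sqrt R\qquad\text{for all }j,i,\alpha.\tag{A.9}$$
On this event, the Taylor remainder of (A.7) is at most $\eta R\sqrt k\,C^\lambda/\lambda!\le1/n$, because $\lambda\ge\log n$. Hence, on cube $j$,
$$\langle t,\pi(x)\rangle=\phi_j(x)\big(G_j(x,f^q(x))-a_j^q\big)+O(1/n).\tag{A.10}$$

When (A.9) fails, redefine $\delta^q=0$. Then $\delta^q$ is a function of $(U,\Xi)$, and it always satisfies
$$\frac nT|\delta^q|_2^2\le Cn\lambda^4\eta^4k^2R\le\frac{Cn\epsilon^2}k=o(J).\tag{A.11}$$

**Step 3: the distributions.** Let $\theta$ be a vector indexed like $\pi(x)$. Put $y_-=0.02$, $y_+=0.04$ and $c_1=(y_+-y_-)/(8\sqrt{2\pi})$. Let $\Phi$ be the standard normal distribution function. Under $P_{U,\theta}$, the law of $Y$ given $X=x$ has five parts.

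1. Mass $1/8$ lies on $[\frac12,1]$. Its density relative to the uniform law is
$$1+\frac1{\lambda\sqrt{Rk}}\sum_{j,r',w}\phi_j(x)U_{jr'w}\cos\big(4\pi w(y-f_{r'}(x))\big).$$
This is typically nonnegative for all $x$ and $y$. For the exceptional $U$, use the uniform law.
2. Mass $\frac18\Phi(\pm\langle\theta,\pi(x)\rangle/c_1)$ lies at $y_\pm$.
3. Mass $(1+x_\iota)/32$ lies at $y_\iota=0.04+0.02\iota$, for $1\le\iota\le e$.
4. Mass $\pi_{i\alpha}(x)/64$ lies at $y_{i\alpha}$, where these points are distinct and equally spaced in $[0.1,0.2]$.
5. The remaining mass, which is at least $1/2$, lies at one point of $[-1,0]$. The point depends on $x$ and $U$, and is chosen so that the conditional mean is zero when $\theta=0$.

Only part 2 depends on $\theta$. If $|\theta|_\infty\le\lambda\sqrt{T/n}$, then $|\langle\theta,\pi(x)\rangle|\le Cn^{-1/3}$ by (A.6). Expanding $\Phi$ at zero, with a cubic remainder, gives
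$$\mathbb E[Y\mid X=x]=\langle\theta,\pi(x)\rangle+O(1/n).\tag{A.12}$$

**Step 4: the losses.** For a query $q=(r,\xi)$ and a vector $b$ indexed like $\theta$, define the loss $\ell_{q,b}$ by its score
$$s(u,y)=\psi\big(u-y-\chi(y)\big),\qquad\psi(u)=u-16\lambda\eta\sqrt R\;\varpi(u)\sum_w\xi_w\cos(4\pi wu).$$
Here $\varpi$ is a fixed Lipschitz cutoff, equal to $1$ for $u\le-0.4$ and to $0$ for $u\ge-0.3$. The function $\chi$ vanishes outside $(0.04,0.3)$ and interpolates linearly the values
$$\chi(y_\iota)=32\beta r_\iota,\qquad\chi(y_{i\alpha})=-64b_{i\alpha}.$$

Let $\theta\sim N(0,(T/n)I)$ be independent of $(U,\Xi)$, and take
$$b=\theta+A^qU+\delta^q.\tag{A.13}$$
By (A.6) and (A.9), typically both $|\theta|_\infty\le\lambda\sqrt{T/n}$ and $|b|_\infty\le C\lambda\sqrt{T/n}$. Typically, therefore,
$$\mathrm{Lip}(\chi)\le C\big(\beta R_1+T^{3/2}n^{-1/2}\lambda^4\big)=o(1),\qquad\|\psi'-1\|_\infty\le C\lambda^2\eta\sqrt R\,k^{3/2}=o(1).$$
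On this event, $\ell_{q,b}$ satisfies Assumption 2. Typically we also have $\|f^q\|_{H^m}=o(1)$. The rest of this step takes place on the intersection of these typical events.

Let $|u|\le0.05$. The cutoff then equals $1$ on part 1 of the law and $0$ on the other parts. Orthogonality of the cosines on $[\frac12,1]$, together with (A.12), gives on cube $j$
$$\mathbb E[s(u,Y)\mid X=x]=u-f_r(x)+\langle b-\theta,\pi(x)\rangle-\phi_j(x)G_j(x,u)+O(1/n).$$
Outside the cubes, the right side is $u-f_r(x)$. By (A.10) and (A.13), the value at $u=f^q(x)$ is $O(1/n)$, uniformly in $x$.

For each $x$, move mass $O(1/n)$ between $y_-$ and $y_+$ to make this value exactly zero, and call the resulting distribution $\rho^q$. The pair $(\rho^q,\ell_{q,b})$ is admissible, and its target is exactly $f^q$. Both atoms have mass bounded below, so $\mathrm{KL}(\rho^q\|P_{U,\theta})\le Cn^{-2}$. By Pinsker's inequality,
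$$\mathrm{TV}\big((\rho^q)^{\otimes n},P_{U,\theta}^{\otimes n}\big)\le Cn^{-1/2}.\tag{A.14}$$

**Step 5: one sample for all queries.** Draw $X_1,\dots,X_n$ uniformly, conditioned on each box containing at most $Cn/T$ of them. For large $C$, the Chernoff bound shows that conditioning changes their law by at most $1/n$ in total variation. Consider the Gaussian model
$$\theta\sim N(0,(T/n)I),\qquad O_a=\langle\theta,\pi(X_a)\rangle+c_1N_a,\quad a\le n,$$
where the $N_a$ are independent standard normal variables. Put $O=(X_a,O_a)_{a\le n}$. Given $O$, the vector $\theta$ is Gaussian with some mean $\bar\theta$ and covariance
$$\Sigma=\Big(\frac nTI+c_1^{-2}\sum_a\pi(X_a)\pi(X_a)^{\mathsf T}\Big)^{-1}\succeq c_2\frac TnI .$$
The inequality holds because the matrix is block diagonal over the boxes and $|\pi(x)|_2^2\le8$.

Now draw four independent objects: $U$, $\Xi$, a standard Gaussian array $W$ of the same shape as $U$, and $O$ from its marginal law. Generate each $Y_a$ from $(U,X_a)$ as in Step 3, using fresh randomness. In part 2, choose $y_+$ exactly when $O_a>0$. Let $\mathsf M$ be the summary of this sample.

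For each query $q$, put
$$\theta^q=\bar\theta+A^qW+\zeta^q,\qquad\zeta^q\sim N\big(0,\Sigma-A^q(A^q)^{\mathsf T}\big).$$
Given $(O,\Xi)$, the $\zeta^q$ are independent of each other and of everything else. By (A.8), their covariances are at least $\frac12c_2(T/n)I$.

Given $(U,\Xi,O)$, the vector $\theta^q$ has law $N(\bar\theta,\Sigma)$. Hence $(\theta^q,O)$ follows the Gaussian model above and is independent of $(U,\Xi)$. Given $(U,\Xi,\theta^q)$, the sample therefore has law $P_{U,\theta^q}^{\otimes n}$, up to the conditioning of the design.

Define $b^q$ by (A.13) with $\theta=\theta^q$. Let $\hat f^q$ be the output of the decoder on $(\mathsf M,\ell_{q,b^q})$, or zero if this loss violates Assumption 2. For typical $(U,\Xi,\theta^q)$, (A.14) lets us couple the sample with an independent sample of size $n$ from $\rho^q$, so that the two agree with probability $1-O(n^{-1/2})$. Let $E_q$ be the event that the parameters are typical and the samples agree. The risk bound of the scheme then verifies the hypothesis of Lemma A.4. Writing $\mathbf b=(b^q)_q$, we obtain
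$$\mathrm H(U\mid\mathsf M,\Xi,\mathbf b)=o(JRk).\tag{A.15}$$

**Step 6: the losses reveal little beyond a noisy copy of the signs.** We finish with a converse for coding with side information, in the manner of [18]. Let $\mathcal K=(U+W,\Xi,O)$. The entries of $U$ are independent, and $\mathcal K$ observes each of them in standard Gaussian noise. So $\mathrm H(U\mid\mathcal K)=c_3JRk$ for an absolute constant $c_3>0$.

By construction,
$$b^q=\big[\bar\theta+A^q(U+W)\big]+\delta^q+\zeta^q .$$
The bracket and the covariance of $\zeta^q$ are determined by $\mathcal K$. Compare the law of $\mathbf b$ given $(U,\mathcal K)$ with the Gaussian law obtained by deleting all the $\delta^q$. The latter depends only on $\mathcal K$. There are $Rk$ queries, so (A.11) gives
$$I(U;\mathbf b\mid\mathcal K)\le\sum_q\frac n{c_2T}\,\mathbb E|\delta^q|_2^2=o(JRk).$$
Combining this with (A.15),
$$c_3JRk=\mathrm H(U\mid\mathcal K)\le I(U;\mathbf b\mid\mathcal K)+l\log2+\mathrm H(U\mid\mathcal K,\mathbf b,\mathsf M)\le l\log2+o(JRk).$$
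By (A.6), $l\ge cn^{\gamma_\infty}\lambda^{-24}$. ∎

#### A.4.4 Technical Results

**Lemma A.5.** *For every query, $\|A^q\|_{\rm op}^2\le C\lambda^{-9}\eta^2K^e$. By (A.6), this implies (A.8).*

*Proof.* The matrix $A^q$ is block diagonal over the cubes. Fix a cube and a multi-index $\alpha$ with $\alpha_0=0$, and label the boxes of the cube by $i\in\{0,\dots,K-1\}^e$. By (A.7), the corresponding submatrix $A_\alpha$ has entries
$$\frac\eta{\sqrt k}\,\mathrm{Re}\big(c_{\alpha r'w}\exp(2\pi\sqrt{-1}\;\vartheta_{r'w}\cdot i)\big),\qquad\vartheta_{r'w}=\frac{w(r-r')}{8kR_1}\in\big[-\tfrac14,\tfrac14\big]^e,$$
for $r'\ne r$, where $|c_{\alpha r'w}|\le C^{|\alpha|}/\alpha!$.

We first count the pairs $(r',w)$ with $r'\ne r$ whose frequency $\vartheta_{r'w}$ lies in a given cube of side $1/K$. For such a pair, $w(r-r')$ lies in a cube of side $k'=8k\lambda^{-10}<k$. So $w$ determines $r'$. If some coordinate of $r-r'$ equals $a\ne0$, then $w$ is confined to an interval of length $k'/|a|$. Since $R_1\le k'$, the number of pairs is at most
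$$2e\sum_{a=1}^{R_1}\Big(1+\frac{k'}a\Big)\le Ck'\log n\le Ck\lambda^{-9}.$$

We now use Gallagher's proof of the large sieve [9]. On an interval $I$ of length $1/K$, every smooth function $F$ satisfies
$$\sup_I|F|^2\le2K\int_I|F|^2+\frac2K\int_I|F'|^2 .$$
Apply this in each variable to $F(\vartheta)=\sum_iu_i\exp(2\pi\sqrt{-1}\,\vartheta\cdot i)$, where $u$ is a real vector. Sum over a partition of $[-\frac12,\frac12]^e$ into cubes of side $1/K$, and use Parseval's identity. This gives
$$\sum_{r'\ne r,\,w}|F(\vartheta_{r'w})|^2\le Ck\lambda^{-9}K^e|u|_2^2 .$$
Hence $\|A_\alpha\|_{\rm op}^2\le C(C^{|\alpha|}/\alpha!)^2\lambda^{-9}\eta^2K^e$. Summing over $\alpha$ proves the lemma. ∎

### A.5 Proof of Proposition 1

(a) Apply Lemma A.2 with $\bar\rho=\rho$, $k=\lceil\epsilon^{-2/3}\rceil$ and $M=\lceil C_1D\log n\rceil$. Here $\bar g=0$ and $\Lambda(\rho)=0$. Lemma A.1 gives risk $O(\epsilon^2)$ with $O(n^{\gamma_0}\log^2n)$ bits. The lower bound of Section A.4.2 uses only that the input of the encoder is generated from $U$, independently of $\Xi$. It therefore remains valid when that input is $\rho$.

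(b) Repeat Section A.4.2 with $k\asymp(\lambda\eta)^{-2}$. The function $\tau$ is continuous, and $|\tau|\le1+3\eta\sqrt k\le2$. We obtain $l\ge(1-o(1))Jk\ge cn\lambda^{-10}$. ∎
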